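# BANDWIDTH CHOICE WITHOUT SMOOTHNESS, FOR MOST SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

For a smooth regression function, the bandwidth chosen by unbiased risk estimation has relative fluctuations of order $\lambda^{-1/2}$, where $1/\lambda$ is the optimal bandwidth, and its excess loss is of order $1/n$. We show that smoothness can be dropped if a small set of sample sizes is dropped with it. In Gaussian white noise, for the usual continuous kernels and every square integrable function, the two normalized quantities have bounded logarithmic averages in $n$. For smoother kernels and every nonconstant function, the bandwidth is asymptotically normal along a set of sample sizes of density one, and the expected excess losses summed over $n\le N$ have exact order $\sigma^2\log N$. Averaged bounds are also proved for equispaced regression with a function of bounded variation and an estimated variance, and for cross-validated estimates of a bounded density. For ridge and spline smoothers with any design, the average is over the noise level. An example shows that exceptional sample sizes do occur.

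*Key words and phrases.* Nonparametric regression, bandwidth, unbiased risk estimation, cross-validation, oracle inequality.

## 1. Introduction

There are two theories of data-driven bandwidths. One assumes that the unknown curve is regular and describes the chosen bandwidth in detail. The other assumes almost nothing and reaches much weaker conclusions. Since a main reason for letting the data choose is that the regularity is unknown, it is natural to ask how much of the first theory holds in the setting of the second.

Given equispaced observations of a periodic function $f$ with Gaussian errors, a Fourier transform leads, if aliasing is ignored, to the model

$$y_k=\theta_k+\sigma n^{-1/2}\xi_k,\qquad k\in\mathbb Z. \tag{1.1}$$

Here the $\theta_k$ are the coefficients of $f\in L_2[0,1]$ in the real trigonometric basis, $|k|$ is the frequency, and the $\xi_k$ are independent standard normal variables. The estimate with kernel $w$ and bandwidth $1/\lambda$ has coefficients $\tilde w(k/\lambda)y_k$, where $\tilde w$ is the Fourier transform of $w$. Its loss and risk are

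$$L_n(\lambda)=\sum_k\{\tilde w(k/\lambda)y_k-\theta_k\}^2,\qquad R_n(\lambda)=EL_n(\lambda).$$

Put $b=1-\tilde w$ and $g=1-b^2$. An unbiased estimate of $R_n(\lambda)-\|f\|^2$ is

$$\hat Q_n(\lambda)=\sum_k\{-g(k/\lambda)y_k^2+2\sigma^2\tilde w(k/\lambda)/n\}. \tag{1.2}$$

Let $\hat\lambda_n$ and $\lambda_n^*$ minimize $\hat Q_n$ and $R_n$ over all $\lambda\ge1$. We measure the performance of $\hat\lambda_n$ by

$$\Delta_n=E\{L_n(\hat\lambda_n)-\min_\lambda L_n(\lambda)\},\qquad \rho_n=\frac{n}{\sigma^2}\Delta_n+E\big|\hat\lambda_n^{1/2}-\lambda_n^{*1/2}\big|. \tag{1.3}$$

The comparison in $\Delta_n$ is with the best bandwidth for the sample at hand, so $\Delta_n$ also bounds the excess over $\min R_n$.

For $f$ with somewhat more than two derivatives, Rice (1984) showed that a local minimizer of the criterion is asymptotically normal, with relative fluctuations of order $\lambda_n^{*-1/2}$. He observed that this order recurs whenever the kernel is matched to the smoothness of $f$, and conjectured comparable behavior for unequally spaced data. Härdle, Hall and Marron (1988) showed that the excess loss is of order $1/n$, with a chi-square limit. Hall and Marron (1987) treated smooth densities, and van Es (1992) densities with jumps or kinks. Hall and Johnstone (1992) gave lower bounds for all selectors. These results correspond to $\rho_n=O(1)$, and they rest on an asymptotic expansion of the bias.

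Without such an expansion, the ratio of the loss to its minimum still tends to one (Stone, 1984; Li, 1986). For ordered smoothers Kneip (1994) bounded the excess risk by a multiple of $\sigma(\min R_n/n)^{1/2}+\sigma^2/n$; Cavalier, Golubev, Picard and Tsybakov (2002) treat more general families. For kernel estimates this bound exceeds $\sigma^2/n$ by a power of $n$. Smaller remainders have been obtained by mixing several smoothers rather than choosing one. Exponential weighting loses only a logarithmic factor (Chernousova, Golubev and Krymova, 2013), and $Q$-aggregation attains $O(\sigma^2/n)$ (Bellec and Yang, 2020). Chernousova et al. remark that they could not see Kneip's square root in their simulations.

Our main result is that, under mild conditions on the kernel,

$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\rho_n}{n}\le c\qquad\text{for every } f\in L_2, \tag{1.4}$$

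with $c$ depending only on the kernel. The reason is that the risk can be nearly flat, or have two competing minima, only at sample sizes where $\lambda_n^*$ is moving quickly. Since $\lambda_n^*$ is essentially monotone and is $O(n)$, it cannot move quickly very often. Monotonicity of this kind is familiar from the calibration of penalties (Birgé and Massart, 2007), and averaging over a parameter to avoid phase transitions is a standard device in statistical mechanics (Ghirlanda and Guerra, 1998). We do not know of an earlier use of either to bound (1.3).

Section 2 proves a general inequality. Section 3 deduces (1.4) and, for smoother kernels, extends the normal and chi-square limits to every nonconstant $f$ along a set of sample sizes of density one. Section 4 treats discrete data with unknown variance, and cross-validation for densities. Section 5 treats arbitrary designs. Section 6 shows that the exceptional sample sizes cannot be removed.

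## 2. Variation of the noise level

We write $\lesssim$ for inequality up to a constant factor, $\asymp$ for such inequality in both directions, and $\|\cdot\|_p$ for the $L_p$ norm. Random functions are separable, and minimizers are chosen measurably.

Let $B$ and $V$ be nonnegative functions on a set $\Lambda$, to be thought of as squared bias and variance. Suppose that for every real $x$,

$$r_x(\lambda)=e^xB(\lambda)+V(\lambda)$$

has a minimizer $\lambda_x$, and put $v(x)=V(\lambda_x)$. With $x$ fixed, write

$$m(\lambda)=r_x(\lambda)-r_x(\lambda_x),\qquad \ell(\lambda)=m(\lambda)+|V(\lambda)-v(x)|,\qquad J(h)=v(x+h)-v(x-h).$$

LEMMA 2.1. *The function $v$ is nondecreasing, and for $0<h\le1$,*

$$m(\lambda)\ge\tfrac h2\{|V(\lambda)-v(x)|-J(h)\}. \tag{2.1}$$

PROOF. We have $r_x=e^{x-x'}r_{x'}+(1-e^{x-x'})V$. Since $\lambda_{x'}$ minimizes $r_{x'}$,

$$m(\lambda)\ge r_x(\lambda)-r_x(\lambda_{x'})\ge(1-e^{x-x'})\{V(\lambda)-v(x')\}.$$

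Taking $\lambda=\lambda_x$ gives monotonicity. Taking $x'=x\pm h$ gives (2.1). ∎

Let $X(u)=\inf\{x:v(x)\ge u\}$. Fix $p>2$, and let $I$ be a positive function with Lipschitz constant at most $A$ on an interval containing the values of $v$. Define

$$\Phi(x)=\int_{v(x-1)}^{v(x+1)}I(u)^{-1/2}\big\{1+I(u)^{1/2}|X(u)-x|\big\}^{1-p}\,du. \tag{2.2}$$

For kernel estimates $I(u)=u$, and $\Phi$ is then a smoothed derivative of $\log v$. Integrating first in $x$ gives

$$\int_{x'}^{x''}\Phi(x)\,dx\le\frac2{p-2}\int_{v(x'-1)}^{v(x''+1)}\frac{du}{I(u)}. \tag{2.3}$$

Finally put $I_x=I(v(x))$ and $s(K)=K(K+I_x)^{-1/2}$. The function $s$ is increasing and subadditive, and $s(K)\le K^{1/2}$.

THEOREM 2.1. *Fix $x$ and $\omega\ge1$. Let $S$ and $L$ be random functions on a subset of $\Lambda$ containing $\lambda_x$, with minimizers $\hat\lambda$ and $\lambda^\circ$. Assume that both $Z=S-r_x$ and $Z=L-r_x$ satisfy*

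$$\Big\|\sup_{\ell(\lambda)\le K}|Z(\lambda)-Z(\lambda_x)|\Big\|_p\le A\{\omega+s(K)\}\qquad\text{for all }K>0. \tag{2.4}$$

*Then, with a constant depending only on $p$ and $A$,*

$$E\{L(\hat\lambda)-L(\lambda^\circ)\}+E\,s(\ell(\hat\lambda))\lesssim\omega+\Phi(x).$$

PROOF. Let $Z^*(\lambda)$ be the sum of $|Z(\lambda)-Z(\lambda_x)|$ over the two choices of $Z$. Since $S(\hat\lambda)\le S(\lambda^\circ)$,

$$L(\hat\lambda)-L(\lambda^\circ)\le(L-S)(\hat\lambda)-(L-S)(\lambda^\circ)\le Z^*(\hat\lambda)+Z^*(\lambda^\circ).$$

It is therefore enough to bound $E\{Z^*(\mu)+s(\ell(\mu))\}$, where $\mu$ is either minimizer. Note that $m(\mu)\le Z^*(\mu)$.

Let $K$ run through the powers of two, and let $K_0$ be the smallest with $s(K_0)\ge\omega$. Then $s(K_0)\le2\omega$, so the event $\ell(\mu)\le K_0$ contributes $O(\omega)$. For $K>K_0$ let

$$\tau_K=\sup\{h\in(0,1]:J(h)\le K/8\},$$

with $\tau_K=0$ if the set is empty. On the shell $K/2<\ell\le K$, either $m>K/4$ or $|V-v(x)|>K/4$. By Lemma 2.1, $m\ge K\tau_K/16$ in both cases. Markov's inequality and (2.4) give

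$$P\{K/2<\ell(\mu)\le K\}\lesssim\{1+\tau_K(K+I_x)^{1/2}\}^{-p}.$$

By Hölder's inequality, this shell contributes at most a constant times

$$T_K=s(K)\{1+\tau_K(K+I_x)^{1/2}\}^{1-p}.$$

If $\tau_K=1$, then $T_K\le K^{1/2}(1+K^{1/2})^{1-p}$. These terms have a bounded sum because $p>2$.

If $\tau_K<1$, choose $h\in(\tau_K,1)$ so that replacing $\tau_K$ by $h$ at most doubles the expression in braces. Since $J(h)>K/8$, one of $v(x+h)-v(x)$ and $v(x)-v(x-h)$ exceeds $K/16$. Hence one of the two intervals on which

$$K/32<|u-v(x)|<K/16$$

lies in $(v(x-h),v(x+h))$; call it $U_K$. On $U_K$ we have $|X(u)-x|\le h$ and $I(u)\lesssim K+I_x$. The integral in (2.2), restricted to $U_K$, is thus at least a constant times $T_K$. The intervals $U_K$ are disjoint, so these terms sum to $O(\Phi(x))$. ∎

We will check (2.4) with a standard chaining bound.

LEMMA 2.2. *Let $p>2$. If $\|Z(\lambda)-Z(\mu)\|_p^2\le|F(\lambda)-F(\mu)|$ on some set, for a real function $F$, then on that set*

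$$\big\|\sup_{\lambda,\mu}|Z(\lambda)-Z(\mu)|\big\|_p^2\lesssim\sup F-\inf F.$$

PROOF. Write $D^2$ for the right side. In the semimetric $|F(\lambda)-F(\mu)|^{1/2}$, the $\varepsilon$-packing number is at most $1+D^2/\varepsilon^2$. By Corollary 2.2.5 of van der Vaart and Wellner (1996), the norm of the supremum is at most a constant times $\int_0^D(1+D^2/\varepsilon^2)^{1/p}d\varepsilon\lesssim D$. ∎

## 3. Unbiased risk estimation for an arbitrary function

We return to (1.1) and make the following assumptions.

- **(W1)** $\tilde w$ is real, even and continuously differentiable, and $|\tilde w(u)|+|\tilde w'(u)|\lesssim(1+u^2)^{-1}$.
- **(W2)** $b(u)\ne0$ for $u\ne0$. For some $q\ge1$, $|b(u)|\asymp|u|^q$ and $|ub'(u)|\lesssim|u|^q$ near zero.
- **(W3)** $\int_0^zg(u)\,du>0$ for $0<z\le\infty$.

These hold for the Epanechnikov, triangular, biweight and Gaussian kernels, and for the spline tapers $(1+u^{2j})^{-1}$. Only (W3) needs comment. A symmetric unimodal density is a mixture of uniform densities, and $g=2\tilde w-\tilde w^2$ is concave in $\tilde w$. So it suffices to note that $\int_0^z\{2\sin u/u-(\sin u/u)^2\}du\gtrsim\min(z,1)$. This is clear for $z\le\pi$. For $z>\pi$ the first term contributes more than $2.8$ and the second less than $\pi/2$.

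Constants in this section depend only on the kernel, unless stated otherwise. We apply Section 2 with $\Lambda=[1,\infty)$, $p=4$, $I(u)=u$ and

$$x=x_n=\log(n/\sigma^2),\qquad B(\lambda)=\sum b(k/\lambda)^2\theta_k^2,\qquad V(\lambda)=\sum\tilde w(k/\lambda)^2.$$

Then $r_x=nR_n/\sigma^2$, which also defines $\lambda^*=\lambda_n^*=\lambda_x$ for real $n>0$. Put $\alpha_k=n^{1/2}\theta_k/\sigma$ and $\kappa=\int\tilde w^2$. Since $\tilde w^2$ has bounded variation, $V(\lambda)=\kappa\lambda+O(1)$. Also $V\ge1$. Hence

$$V(\lambda)\asymp\lambda,\qquad|\lambda-\lambda^*|\lesssim1+\ell(\lambda). \tag{3.1}$$

The first lemma replaces the usual smoothness assumption. It says that the optimality of $\lambda^*$ by itself limits the energy of $f$ near frequency $\lambda^*$. For $1<a<2$ let

$$\psi(u)=\min(|u|^{2q},|u|^{-a}),\qquad\Gamma(\lambda)=\sum\alpha_k^2\psi(k/\lambda),\qquad F(\lambda)=\int_{\lambda^*}^\lambda\{\Gamma(\nu)+\nu\}\frac{d\nu}\nu.$$

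LEMMA 3.1. *For a suitable $a$, depending only on the kernel, $\Gamma(\lambda)\lesssim\lambda$ for $\lambda\ge\lambda^*/2$, and $|F(\lambda)|\lesssim1+\ell(\lambda)$ for all $\lambda\ge1$.*

PROOF. Let $Y$ be a random variable with $P(Y>y)=y^{-a}$ for $y\ge1$, and for $z>0$ put

$$G(z)=Eg(z/Y)=az^{-a}\int_0^zg(u)u^{a-1}du.$$

Choose $z_0>0$ with $g\ge1/2$ on $[0,z_0]$. The last integral is continuous in $(a,z)\in[1,3/2]\times[z_0,\infty]$, and it is positive at $a=1$ by (W3). We can therefore fix $a\in(1,3/2]$ so that $G(z)\gtrsim\min(1,z^{-a})$ for all $z>0$. Also $1-G(z)=Eb(z/Y)^2\lesssim z^{2q}$.

We claim that for all $T$ above some constant,

$$G(u/T)-g(u)\gtrsim\psi(u/T),\qquad u>0. \tag{3.2}$$

For $u$ above a constant $u_0$ and any $T\ge1$, this holds because $|g(u)|\lesssim u^{-2}$ while $G(u/T)\gtrsim\min(1,(u/T)^{-a})\ge u^{-a}$. For $u\le u_0$, the left side equals $b(u)^2-\{1-G(u/T)\}$, which is $\gtrsim u^{2q}$ when $T$ is large.

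Now let $\lambda=T\lambda^*$ and average the inequality $r_x(\lambda^*)\le r_x(\lambda Y)$ over $Y$. Since $EY<\infty$, (3.2) gives

$$\Gamma(\lambda)\lesssim\sum_{k\ne0}\alpha_k^2\{G(|k|/\lambda)-g(k/\lambda^*)\}\le EV(\lambda Y)\lesssim\lambda.$$

Because $\Gamma(\lambda)\asymp\Gamma(\mu)$ when $\lambda\asymp\mu$, the bound extends to all $\lambda\ge\lambda^*/2$. In that range $|F(\lambda)|\lesssim|\lambda-\lambda^*|$, and (3.1) applies.

For $\lambda<\lambda^*/2$ we use

$$\int_\lambda^{\lambda^*}\psi(k/\nu)\frac{d\nu}\nu\le c_1\{b(k/\lambda)^2-b(k/\lambda^*)^2\}+c_2\psi(k/\lambda^*).$$

If $|k|\le\lambda^*$, this holds because the integral is $\lesssim\min(1,|k/\lambda|^{2q})\lesssim b(k/\lambda)^2$, and $b(k/\lambda^*)^2\lesssim\psi(k/\lambda^*)$. If $|k|>\lambda^*$, both the integral and the difference in braces are $O(\psi(k/\lambda^*))$. Multiply by $\alpha_k^2$ and sum. Since $e^x\{B(\lambda)-B(\lambda^*)\}\le m(\lambda)+v(x)$, we get $|F(\lambda)|\lesssim m(\lambda)+\lambda^*\lesssim1+\ell(\lambda)$. ∎

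For two bandwidths write

$$\delta=\min(1,|\log(\lambda/\mu)|),\qquad d(\lambda,\mu)^2=\sum\{\tilde w(k/\lambda)-\tilde w(k/\mu)\}^2(\alpha_k^2+1).$$

LEMMA 3.2. *We have $d(\lambda,\mu)^2\lesssim\delta|F(\lambda)-F(\mu)|$. For any $p>2$, a process with $\|Z(\lambda)-Z(\mu)\|_p^2\lesssim\delta|F(\lambda)-F(\mu)|$ satisfies (2.4) with $\omega=1$.*

PROOF. By (W1) and (W2), $|u\tilde w'(u)|\lesssim\psi(u)^{1/2}$. For $\mu<\lambda$,

$$\Big\{\int_\mu^\lambda\psi(k/\nu)^{1/2}\frac{d\nu}\nu\Big\}^2\lesssim\delta\int_\mu^\lambda\psi(k/\nu)\frac{d\nu}\nu.$$

When $\delta<1$ this is the Cauchy–Schwarz inequality. When $\delta=1$, both sides have the order of the maximum of $\psi(k/\nu)$ on the interval, since this function is a two-sided exponential in $\log\nu$. Together with $\sum_k\psi(k/\nu)\lesssim\nu$, this proves the first claim.

On the set $\{\ell\le K\}$, (3.1) gives $\delta\lesssim\min\{1,(K+1)/\lambda^*\}$, and Lemma 3.1 gives $|F|\lesssim K+1$. By Lemma 2.2, the left side of (2.4) is $\lesssim s(K+1)\le1+s(K)$. ∎

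THEOREM 3.1. *Assume (W1)–(W3). For every $f\in L_2$, every $\sigma>0$ and all integers $N\ge M\ge\max(2,\|f\|^2/\sigma^2)$,*

$$\sum_{n=M}^N\frac{\rho_n}n\lesssim\log\frac NM+\log\Big(2+\frac{\lambda^*_{3N}}{\lambda^*_{M/3}}\Big)\lesssim\log N.$$

*The constants depend only on the kernel.*

PROOF. Take $S=n(\hat Q_n+\|f\|^2)/\sigma^2$ and $L=nL_n/\sigma^2$. With all tapers evaluated at $k/\lambda$,

$$\begin{aligned}Z_S&=S-r_x=-\sum g\,(2\alpha_k\xi_k+\xi_k^2-1),\\ Z_L&=L-r_x=\sum\{-2b\tilde w\,\alpha_k\xi_k+\tilde w^2(\xi_k^2-1)\}.\end{aligned} \tag{3.3}$$

We use the inequalities of Whittle (1960). For independent centered variables $\varepsilon_i$ with bounded moments of order $2p$, $p\ge2$, and for any vector $z$ and matrix $C$,

$$\|z^T\varepsilon\|_p^2\lesssim z^Tz,\qquad\|\varepsilon^TC\varepsilon-E\varepsilon^TC\varepsilon\|_p^2\lesssim\operatorname{trace}(C^TC). \tag{3.4}$$

The coefficients in (3.3) are polynomials in the bounded function $\tilde w$. Hence both processes satisfy

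$$\|Z(\lambda)-Z(\mu)\|_p\lesssim d(\lambda,\mu), \tag{3.5}$$

and (2.4) holds by Lemma 3.2. By the Borel–Cantelli lemma, $Z=o(\ell)$ almost surely as $\lambda\to\infty$. Since $\ell\le2m+2\min r_x$, the continuous functions $S$ and $L$ tend to infinity and so have minimizers. Moreover

$$|\lambda^{1/2}-\lambda^{*1/2}|\lesssim1+|V(\lambda)^{1/2}-v(x)^{1/2}|\lesssim1+s(\ell(\lambda)).$$

Theorem 2.1 now gives, for every $n$,

$$\rho_n\lesssim1+\Phi(x_n). \tag{3.6}$$

For $n\ge M$ we have $v(x_n+1)\le r_{x_n+1}(1)\lesssim1+n\|f\|^2/\sigma^2\lesssim n^2$. For $u\le v(x_n+1)$, the integrand in (2.2) therefore changes by at most a constant factor as $x$ ranges over $[x_n,x_{n+1}]$, an interval of length $\asymp1/n$. Integrating in $x$ as in (2.3),

$$\sum_{n=M}^N\frac{\Phi(x_n)}n\lesssim\log\frac{v(x_N+1)}{v(x_M-1)}. \tag{3.7}$$

The first inequality of the theorem follows from (3.1) and the monotonicity of $v$. The second follows from $\lambda^*_{3N}\lesssim N^2$. ∎

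This proves (1.4). In particular, the set of $n$ with $\rho_n>c/\varepsilon$ has upper logarithmic density at most $\varepsilon$. The ordinary average of $\rho_n$ over $M\le n\le2M$ is always $O(\log M)$, and it is bounded if $\lambda^*_{2n}=O(\lambda_n^*)$.

For limiting distributions we assume more of the kernel.

- **(W4)** $\tilde w$ has three continuous derivatives on $(0,\infty)$, and $|u^j\tilde w^{(j)}(u)|\lesssim\min(u^q,u^{-2})$ there for $j=1,2,3$.

This holds for the Gaussian kernel, the spline tapers, and kernels proportional to $(1-4z^2)_+^j$ with $j\ge4$. Write $\dot\varphi(u)=u\varphi'(u)$, and put

$$D_n=\frac1{\kappa^2\lambda^*}\sum\dot g(k/\lambda^*)^2(2+4\alpha_k^2),\qquad C_n=\frac2{\kappa\lambda^*}\sum\dot b(k/\lambda^*)^2(2+\alpha_k^2).$$

THEOREM 3.2. *Assume (W1)–(W4), and let $f\in L_2$ be nonconstant. There is a set of integers of natural density one on which $\lambda_n^*$ is unique, $e_n=d\log\lambda_n^*/d\log n$ exists, and*

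$$1\lesssim e_n\lesssim(\log n)^2,\qquad C_n\asymp D_n\asymp1.$$

*As $n\to\infty$ through this set,*

$$\frac{\hat\lambda_n-\lambda_n^*}{e_n(D_n\lambda_n^*)^{1/2}}\to_{\mathcal D}N(0,1),\qquad\frac{n\{L_n(\hat\lambda_n)-\min L_n\}}{\sigma^2e_nC_n}\to_{\mathcal D}\chi_1^2.$$

PROOF. Choose $k\ne0$ with $\theta_k\ne0$. Lemma 3.1 gives $\alpha_k^2\psi(k/\lambda^*)\lesssim\lambda^*$. So $\lambda^*$ is at least a positive multiple of $n^{1/(2q+1)}$, the multiple depending on $f$ and $\sigma$. The same lemma bounds $C_n$ and $D_n$ above, and Riemann sums bound them below.

Put $l=\log n$ and $h=l^{-5}$. Call $n$ *good* if

$$\log v(x_n+h)-\log v(x_n-h)\le l^{-3}.$$

For $N\le n<2N$, a point lies in $O(N(\log N)^{-5})$ of the intervals $[x_n-h,x_n+h]$. The total increase of $\log v$ over their union is $O(\log N)$. Thus only $O(N/\log N)$ of these $n$ fail to be good. From now on $n$ is good and large.

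Use the variable $\eta=\log(\lambda/\lambda^*)$, with primes denoting derivatives in $\eta$. By (W4), the first three derivatives of $b(k/\lambda)^2$ are $O(\psi(k/\lambda))$. Those of any polynomial in $\tilde w(k/\lambda)$ are $O(\min\{|k/\lambda|^q,|k/\lambda|^{-2}\})$. Termwise differentiation and Lemma 3.1 give, for $|\eta|\le1/2$ and both processes in (3.3),

$$|r_x^{(j)}|\lesssim\lambda^*,\qquad E(Z^{(j)})^2\lesssim\lambda^*,\qquad j=1,2,3. \tag{3.8}$$

Since $n$ is good, $J(h)\lesssim\lambda^*l^{-3}$. Let $\eta_0=c\,l^{-3}$, with $c$ a large constant. By Lemma 2.1 and $V=\kappa\lambda+O(1)$,

$$|V-v(x)|\gtrsim\lambda^*\eta_0\quad\text{and}\quad m\ge\tfrac h4|V-v(x)|\qquad\text{whenever }|\eta|\ge\eta_0. \tag{3.9}$$

Let $H=r_x''(0)$. Since $r_x'(0)=0$, Taylor's formula at $\eta_0$ gives $H\eta_0^2+\lambda^*\eta_0^3\gtrsim h\lambda^*\eta_0$. Therefore

$$\lambda^*l^{-2}\lesssim H\lesssim\lambda^*,$$

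and $r_x''=H(1+O(1/l))$ on $|\eta|\le\eta_0$. With (3.9), this shows that the minimum is unique and nondegenerate. The implicit function theorem, applied to $e^xB'+V'=0$, gives

$$e_n=V'(0)/H=\{\kappa\lambda^*+O(1)\}/H.$$

This proves the bounds on $e_n$.

For $|\eta|\ge\eta_0$, (3.9) gives $m\ge h\ell/5$ and $\ell\gtrsim\lambda^*\eta_0$. Summing over dyadic shells as in Theorem 2.1, the probability that the minimizer of $S$ or of $L$ lies in this region is

$$\lesssim\sum_{K\gtrsim\lambda^*\eta_0}(hK^{1/2})^{-4}\to0.$$

On $|\eta|\le\eta_0$ we have $\sup|Z''|\le|Z''(0)|+\int|Z'''|=O_p(\lambda^{*1/2})=o_p(H)$. So $S''$ and $L''$ equal $H(1+o_p(1))$ uniformly there. The minimizers $\hat\eta$ and $\eta^\circ$ of $S$ and $L$ thus satisfy

$$H\hat\eta=-Z_S'(0)+o_p(\lambda^{*1/2}),\qquad H\eta^\circ=-Z_L'(0)+o_p(\lambda^{*1/2}),$$

$$L(\hat\eta)-L(\eta^\circ)=\tfrac12H(\hat\eta-\eta^\circ)^2(1+o_p(1)).$$

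From (3.3), $Z_S-Z_L=-2\sum\tilde w\,(\alpha_k\xi_k+\xi_k^2-1)$. The variances of $Z_S'(0)$ and $Z_S'(0)-Z_L'(0)$ are $\kappa^2\lambda^*D_n$ and $2\kappa\lambda^*C_n$. Each variable has the form $\sum\{a_k\xi_k+c_k(\xi_k^2-1)\}$ with bounded $c_k$. Its cumulants of each order $j\ge3$ are therefore bounded by a constant times its variance, which tends to infinity. Both variables are thus asymptotically normal, and substituting $H\sim\kappa\lambda^*/e_n$ gives the two limits. ∎

In the smooth case with $q=2$, the role of $e_n$ is played by the exponent $1/5$. Theorem 3.2 shows that in general, up to bounded factors, $f$ affects the fluctuations only through $\lambda_n^*$ and its rate of growth.

COROLLARY 3.1. *Assume (W1)–(W4). For every nonconstant $f\in L_2$ and all sufficiently large $N$,*

$$\sum_{n\le N}\Delta_n\asymp\sigma^2\log N,$$

*with constants depending only on the kernel.*

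PROOF. The upper bound is Theorem 3.1. The chi-square limit gives $\Delta_n\gtrsim\sigma^2/n$ for all large $n$ in a set of density one. ∎

## 4. Unknown variance and cross-validation

Constants in this section may depend on $f$ and on the error moments. Consider first the discrete data

$$Y_i=f(i/n)+\varepsilon_i,\qquad i=0,\dots,n-1.$$

Let $W(\lambda)$ multiply the $k$th finite Fourier coefficient by $\tilde w(k/\lambda)$, for $k\in\mathcal K=\{-n/2<k\le n/2\}$. This is the tapered estimate of Rice (1984). Following his proposal, put $\hat\sigma^2=(2n)^{-1}\sum(Y_{i+1}-Y_i)^2$, with $Y_n=Y_0$, and let $\hat\lambda_n$ minimize

$$\|Y-W(\lambda)Y\|^2+2\hat\sigma^2\operatorname{trace}W(\lambda). \tag{4.1}$$

Now $L_n$ is the average squared error at the design points, $R_n=EL_n$, and all minima in (1.3) are over $1\le\lambda\le n^{3/4}$.

THEOREM 4.1. *Assume (W1)–(W3), and let $f$ be periodic and of bounded variation. Let the errors be independent, with mean zero, variance $\sigma^2$, and uniformly bounded moments of some order $2p>4$. Then $\sum_{n\le N}\rho_n/n=O(\log N)$.*

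PROOF. We keep the function $r_x$ of Section 3. Since $\theta_k=O(1/|k|)$, we have $B(\lambda)\lesssim1/\lambda$ and $\lambda_x\lesssim n^{1/2}$. So $\lambda_x$ lies in the permitted range for large $n$.

The finite Fourier coefficients of the data, multiplied by $n^{1/2}/\sigma$, are $\alpha_k+\zeta_k+\xi_k$. Here $\xi$ is an orthogonal transform of $\varepsilon/\sigma$, and $\zeta$ is the aliasing error. We claim that $\sum\zeta_k^2=O(1)$. The step function equal to $f(i/n)$ on the cell centered at $i/n$ is within $O(n^{-1/2})$ of $f$ in $L_2$. Its complex Fourier coefficients are the finite ones multiplied by $\sin(\pi k/n)/(\pi k/n)$. On $\mathcal K$ this factor is at least $2/\pi$ and equals $1+O(|k|/n)$. The claim follows from $\theta_k=O(1/|k|)$.

Let $S$ be (4.1) divided by $\sigma^2$. Apart from a term free of $\lambda$,

$$\begin{aligned}S-r_x={}&-\sum_{\mathcal K}g\,(2\alpha_k\xi_k+\xi_k^2-1)-\sum_{\mathcal K}g\,\zeta_k(2\alpha_k+2\xi_k+\zeta_k)\\&+2(\hat\sigma^2/\sigma^2-1)\sum_{\mathcal K}\tilde w-\sum_{k\notin\mathcal K}(\tilde w^2-g\alpha_k^2).\end{aligned}$$

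The bounds (3.4) are unchanged by orthogonal transformations. With the Cauchy–Schwarz inequality, they show that the first two sums satisfy (3.5), and hence (2.4). The last sum is $O(\lambda^4/n^3+1)=O(1)$.

For the third term, (3.4) and the bounded variation of $f$ give $\|\hat\sigma^2/\sigma^2-1\|_p\lesssim n^{-1/2}$. Also $\sum_{\mathcal K}\tilde w=\lambda\int\tilde w+O(1+\lambda^2/n)$. The oscillation of this term on $\{\ell\le K\}$ thus has $L_p$ norm $\lesssim1+\min(K,n)n^{-1/2}\lesssim1+s(K)$. So $S-r_x$ satisfies (2.4) with $\omega=1$.

The same argument, without the third term, applies to

$$L=nL_n/\sigma^2=\sum_{\mathcal K}\{\tilde w\xi_k-b(\alpha_k+\zeta_k)\}^2.$$

By Jensen's inequality, $EL-r_x$ satisfies (2.4) as well. Apply Theorem 2.1 to $(S,L)$, and then to $(EL,L)$ to compare $\lambda_n^*$ with $\lambda_x$. This gives (3.6) for large $n$, and (3.7) completes the proof. ∎

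In density estimation there is no aliasing, and boundedness of $f$ is enough, as it was for the optimality theorem of Stone (1984). Let $X_1,\dots,X_n$, $n\ge2$, be a sample from a density $f$ on the line. Put $w_\lambda(z)=\lambda w(\lambda z)$ and $f_{n\lambda}=n^{-1}\sum w_\lambda(\cdot-X_i)$. Let $\hat\lambda_n$ minimize

$$CV(\lambda)=\int f_{n\lambda}^2-\frac2{n(n-1)}\sum_{i\ne j}w_\lambda(X_i-X_j).$$

Define $\rho_n$ by (1.3), with $\sigma=1$, $L_n(\lambda)=\int(f_{n\lambda}-f)^2$, and all minima over $1\le\lambda\le n$.

THEOREM 4.2. *Let $w$ be Lipschitz and compactly supported, and assume (W1)–(W3). For every bounded density $f$, $\sum_{2\le n\le N}\rho_n/n=O(\log N)$.*

PROOF. Take $B(\lambda)=\|w_\lambda*f-f\|_2^2$ and $V(\lambda)=\kappa\lambda$. Lemmas 3.1 and 3.2 hold with the same proofs when sums over $k$ are replaced by integrals and $\alpha_k^2$ by $n|\tilde f(k)|^2$. Since $B(\lambda)\to0$ as $\lambda\to\infty$, we have $\lambda_x=o(n)$.

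For $\varphi=w$ or $w*w$, Hoeffding's decomposition reads

$$\sum_{i\ne j}\varphi_\lambda(X_i-X_j)=n(n-1)\int(\varphi_\lambda*f)f+2(n-1)T_\varphi(\lambda)+U_\varphi(\lambda).$$

Here $T_\varphi$ is the centered sum of the $(\varphi_\lambda*f)(X_i)$, and $U_\varphi$ is degenerate. Expanding the squares shows that $nL_n-r_x$ and $n(CV+\|f\|_2^2)-r_x$ are linear combinations, with bounded coefficients, of the $T_\varphi$, the $U_\varphi/n$, and the bounded function $\|w_\lambda*f\|_2^2$.

Let $G=\varphi_\lambda-\varphi_\mu$. Then $\|G\|_1\lesssim\delta$, $\|G\|_\infty\lesssim n\delta$, and $n\|G*f\|_2^2+\|G\|_2^2\lesssim d(\lambda,\mu)^2$. The fourth moment of a sum of independent terms gives

$$\|T_\varphi(\lambda)-T_\varphi(\mu)\|_4^2\lesssim n\|G*f\|_2^2+\|G\|_1^2.$$

For a degenerate symmetric kernel $H_{ij}=H(X_i,X_j)$ we have (Giné, Latała and Zinn, 2000)

$$E\Big(\sum_{i\ne j}H_{ij}\Big)^4\lesssim n^4(EH_{12}^2)^2+n^3E\{E(H_{12}^2\mid X_1)\}^2+n^2EH_{12}^4.$$

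For the degenerate part of $G(X_1-X_2)$, boundedness of $f$ gives $E(H_{12}^2\mid X_1)\lesssim\|G\|_2^2$, and $|H|\le4\|G\|_\infty$. Hence

$$n^{-2}\|U_\varphi(\lambda)-U_\varphi(\mu)\|_4^2\lesssim\|G\|_2^2+n^{-2}\|G\|_\infty^2.$$

Both bounds are $\lesssim d(\lambda,\mu)^2+\delta^2\lesssim\delta|F(\lambda)-F(\mu)|$. Lemma 3.2 gives (2.4), and we conclude as in Theorem 4.1. ∎

## 5. Unequally spaced data

Arbitrary designs of different sizes are unrelated, so here we fix the design and vary the noise level. Let $Y=f+\sigma\varepsilon\in\mathbb R^n$. The $\varepsilon_i$ are independent, with mean zero, variance one, and bounded moments of some order $2p>4$.

Let $\{W(\lambda)\}$ be a closed family of ordered smoothers, that is, a totally ordered family of commuting symmetric matrices with eigenvalues $w_k(\lambda)\in[0,1]$. Ridge regression, kernel ridge regression and smoothing splines have this form for any design, with

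$$w_k(\lambda)=\lambda/(\lambda+\gamma_k),\qquad0\le\gamma_k\le\infty,\quad0<\lambda_-\le\lambda\le\lambda_+<\infty. \tag{5.1}$$

Let $\hat\lambda$ minimize $\|Y-W(\lambda)Y\|^2+2\sigma^2\operatorname{trace}W(\lambda)$. With $x=-\log\sigma^2$ and $L(\lambda)=\|W(\lambda)Y-f\|^2/\sigma^2$, put

$$\rho(x)=E\{L(\hat\lambda)-\min L\},\qquad r^*(x)=\min EL.$$

THEOREM 5.1. *For every ordered family, every $f\in\mathbb R^n$ and every $x'$,*

$$\int_{x'}^{x'+1}\rho(x)\,dx\lesssim\{1+r^*(x')\}^{1/3}. \tag{5.2}$$

*For a family of the form (5.1) and all $x'<x''$,*

$$\int_{x'}^{x''}\rho(x)\,dx\lesssim x''-x'+\log(\lambda_+/\lambda_-). \tag{5.3}$$

*The constants depend only on $p$ and the moment bound.*

PROOF. Work in the common eigenbasis, where $f$ has coordinates $\theta_k$. Put $b_k=1-w_k$, $B=\sum b_k^2\theta_k^2$, $V=\sum w_k^2$ and $\alpha_k=\theta_k/\sigma$. Then (3.3) and (3.5) hold, with $w_k(\lambda)$ in place of $\tilde w(k/\lambda)$.

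Now let $F=V-e^xB$. As in Kneip (1994), the ordering and the inequality $(y-z)^2\le|y^2-z^2|$ for $y,z\ge0$ give

$$d(\lambda,\mu)^2\le|F(\lambda)-F(\mu)|.$$

On $\{\ell\le K\}$, both $V$ and $e^xB$ are within $K$ of their values at $\lambda_x$. By Lemma 2.2, the left side of (2.4) is $O(K^{1/2})$.

It follows that (2.4) holds for any constant function $I\ge1$, with $\omega=I^{1/2}$. By Theorem 2.1 and (2.3), the integral in (5.2) is $\lesssim I^{1/2}+v(x'+2)/I$. Since $v(x'+2)\le e^2r^*(x')$, the choice $I=\{1+r^*(x')\}^{2/3}$ proves (5.2).

For (5.1) we may assume that some $\gamma_k$ is finite and positive. With $\eta=\log\lambda$ we have $dw_k/d\eta=w_kb_k$. Take

$$I=dV/d\eta=2\sum w_k^2b_k,$$

regarded as a function of $V$. Since $|dI/d\eta|\le2I$, its Lipschitz constant is at most 2, and $dV/I=d\eta$. Also $dF/d\eta\ge\sum w_k^2b_k^2(1+\alpha_k^2)$, so the Cauchy–Schwarz inequality gives

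$$d(\lambda,\mu)^2\le|\log(\lambda/\mu)|\,|F(\lambda)-F(\mu)|.$$

If $K\le I_x/4$, then $|\log(\lambda/\mu)|\le4K/I_x$ on $\{\ell\le K\}$, and Lemma 2.2 gives the bound $O(KI_x^{-1/2})$. For larger $K$ we use $O(K^{1/2})$. Thus (2.4) holds with $\omega=1$, and (5.3) follows from Theorem 2.1 and (2.3). ∎

Kneip's bound at a single noise level is $\{1+r^*(x)\}^{1/2}$. Averaging $\sigma^2$ over a factor of $e$ lowers the exponent to $1/3$ for every ordered family. For splines and ridge regression it leaves only the logarithm of the range searched.

## 6. An example

We return to (1.1) and show that a single function can produce an excess loss of square-root size infinitely often.

THEOREM 6.1. *Assume (W1)–(W3), fix $\sigma$, and let $1/(2q+1)<\beta<1$. There are a continuous $f$ and an infinite sequence of sample sizes along which*

$$\min R_n\asymp\sigma^2n^{\beta-1},\qquad\Delta_n\gtrsim\sigma(\min R_n/n)^{1/2},\qquad P\{\hat\lambda_n>2\lambda_n^*\}\gtrsim1.$$

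PROOF. We add one frequency at a time. Let $B_0$ be the squared bias of the trigonometric polynomial built so far. Take $n$ very large, put $k=\lceil n^\beta\rceil$, and add a term at frequency $k$ with $\alpha_k^2=\gamma k$. Here $0\le\gamma\le\gamma_1$, and the constant $\gamma_1$ is fixed below.

Let the successive sample sizes grow fast enough for three things to hold: the Fourier series converges absolutely, the $o(\cdot)$ estimates below hold along the sequence, and all later terms together contribute at most 1 to $r_x$. Apart from that contribution and the constant $\gamma k$, $r_x$ equals

$$r^\circ(\lambda)=e^xB_0(\lambda)+V(\lambda)-\gamma k\,g(k/\lambda).$$

Choose $z_0$ so that $g$ and $\tilde w^2$ are at least $1/2$ on $[0,z_0]$. Since $e^xB_0(k/z_0)=o(k)$, we can fix $\gamma_1$ so that $r^\circ(k/z_0)<0$ when $\gamma=\gamma_1$. By (W1) we can then fix $\varepsilon>0$ so that $\gamma_1k|g(k/\lambda)|\le V(\lambda)/2$ for $\lambda\le\varepsilon k$. Call this the low range, and call $\lambda\ge\varepsilon k$ the high range.

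In the low range $r^\circ\ge V/2$, and $r^\circ(n^{1/(2q+1)})=o(k)$. The minimum over the high range is $\gtrsim k$ at $\gamma=0$ and negative at $\gamma=\gamma_1$. By continuity, choose $\gamma$ so that it exceeds the minimum over the low range by exactly 3. Then:

- $\lambda^*=o(k)$, and $m\ge V/2-o(k)$ in the low range;
- some $\lambda'$ in the high range has $m(\lambda')\le4$;
- $\min r_x\asymp k$, so that $\ell\le2m+O(k)$ everywhere.

Let $P'$ be the law under which the variances of $\xi_1,\dots,\xi_j$, with $j=\lfloor z_0\varepsilon k\rfloor$, are multiplied by $1+Mk^{-1/2}$. This adds

$$-Mk^{-1/2}\sum_{i=1}^jg(i/\lambda)\qquad\text{and}\qquad Mk^{-1/2}\sum_{i=1}^j\tilde w(i/\lambda)^2$$

to the means of $S$ and $L$ respectively. In the high range the first shift is at most $-M'k^{1/2}$ and the second is at least $M'k^{1/2}$, where $M'\asymp M$. In the low range both are $O(MVk^{-1/2})$, and hence at most $m/2+o(k^{1/2})$ in absolute value.

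Under $P'$ the centered processes still satisfy (2.4), with a constant independent of $M$ once $k\ge M^2$. Apply this bound with $K$ a large multiple of $k$, and then on the larger dyadic shells, where $m\gtrsim K$. With $P'$-probability at least $1/2$, both centered processes satisfy

$$|Z(\lambda)-Z(\lambda^*)|\le m(\lambda)/2+c_1k^{1/2}\qquad\text{for all }\lambda,$$

where $c_1$ does not depend on $M$. Fix $M$ so that $M'\ge2c_1+3$. On this event, $S(\lambda')$ is smaller than every value of $S$ in the low range, and $L-L(\lambda^*)\ge k^{1/2}$ throughout the high range. So

$$P'\{\hat\lambda_n\ge\varepsilon k,\ L(\hat\lambda_n)-\min L\ge k^{1/2}\}\ge1/2.$$

Finally, $E(dP'/dP)^2=(1-M^2/k)^{-j/2}$ is bounded. By the Cauchy–Schwarz inequality, the same event has $P$-probability bounded away from zero. All three assertions follow. ∎

The function constructed here is a lacunary series with coefficients $O(k^{-(1-\beta)/(2\beta)})$, and this exponent can be as close to $q$ as we please. For a nonnegative kernel, exceptional sample sizes therefore appear just below two derivatives.

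The argument uses a single smoothing parameter, since changing the noise level separates two estimates only if their variances differ. The limiting distributions have been proved only in the Gaussian model with known variance, and we have not proved lower bounds to match Theorem 5.1.
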